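\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\peq}{\stackrel{\mathbb{P}}{\simeq}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}\newcommand{\bF}{\bm{F}}\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}\newcommand{\bM}{\bm{M}}\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}\newcommand{\bV}{\bm{V}}\newcommand{\bX}{\bm{X}}
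\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\be}{\bm{e}}\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}\newcommand{\zero}{\bm{0}}
\newcommand{\bTh}{\bm{\Theta}}\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bLam}{\bm{\Lambda}}\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bGam}{\bm{\Gamma}}\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\beps}{\bm{\varepsilon}}\newcommand{\brho}{\bm{\rho}}
\newcommand{\bnu}{\bm{\nu}}\newcommand{\bkap}{\bm{\kappa}}
\newcommand{\bal}{\bm{\alpha}}\newcommand{\bxi}{\bm{\xi}}

\title{State Evolution for Regression with Change Points\\
via Induction on Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the state evolution theorem of Arpino, Liu,
Gontarek, and Venkataramanan, which describes approximate message passing
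(AMP) in generalized linear models with change points. The iterates are
matrix-valued, the denoisers are non-separable and pseudo-Lipschitz, and the
limiting covariances may be singular. We start from the limiting Gaussian
variables and construct an i.i.d.\ Gaussian design for which they nearly solve
the AMP recursion. The construction is an induction on the rank of the
limiting covariances. Each step removes the earliest nontrivial matrix-vector
product and preserves four inner product relations. Singular covariances need
no separate treatment, since zero covariance is the base case. The only results
we quote are the Gaussian Poincar\'e inequality, Gaussian integration by parts,
and a bound on the norm of a Gaussian matrix.
\end{abstract}

\section{Introduction}

In data collected over time, the relation between covariates and responses may
switch at a few unknown indices. \citet{arpino} study how to locate these change
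points in the generalized linear model
\begin{equation}\label{eq:model}
 y_i=q\big(\bX_i^\top\bm{\beta}^{(i)},\varepsilon_i\big),\qquad i=1,\dots,n.
\end{equation}
The covariates $\bX_i\in\reals^p$ are Gaussian, $q$ is known, $\varepsilon_i$ is
noise, and the signal $\bm{\beta}^{(i)}$ is piecewise constant in $i$, with at
most $L$ pieces. Their method is an approximate message passing (AMP) algorithm.
Their guarantees for change point estimation and posterior inference rest on
their Theorem~1. It says that when $n$ and $p$ grow proportionally, the iterates
behave like Gaussian matrices whose parameters obey a deterministic recursion,
called \emph{state evolution}. In this paper we prove that theorem from textbook
facts about Gaussian vectors.

\paragraph{Challenges in the Non-Separable Setting}
The original proof embeds the design in a larger symmetric matrix and extends a
lemma of \citet{gerbelot}. Behind that lemma is a matrix-valued version of the
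theory of \citet{berthier}. There, one conditions the matrix on all past iterates
and compares AMP with an auxiliary long-memory iteration. The conditional law
involves inverses of Gram matrices, which can degenerate. The denoisers are
therefore perturbed at random, and a further argument removes the perturbation.

The simplest treatment of non-separable denoisers that we know is the coupling of
\citet{reeves}. It orthogonalizes the denoiser outputs along a Gaussian comparison
process, extracts independent Gaussian vectors from the matrix, and measures the
errors after whitening by a Cholesky factor. Its error bounds are proved for
Lipschitz denoisers and a positive definite state evolution covariance, and they
deteriorate with the condition number. The theorem of \citet{arpino} makes neither
assumption.

\paragraph{Main Contributions}
We show that four inner product relations suffice for a causal system of vectors
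to solve an AMP recursion approximately, for some Gaussian design
(Proposition~\ref{prop:design}). The relations survive, \emph{with the same memory
coefficients}, when the earliest nontrivial vector is projected out and its
Gaussian partner is treated as side information. This operation lowers the rank of
a covariance matrix, so the proposition follows by induction. In the change point
model, two of the relations are the definition of state evolution and the other
two are integration by parts. This gives Theorem~\ref{thm:SE}.

The proof handles one direction at a time, and that direction is independent of
the matrix being constructed. It needs no conditional law given past iterates, no
orthonormal basis or Cholesky factor for the trajectory, no auxiliary iteration,
no perturbation, and no symmetric embedding. It also covers linearly dependent
signals and initializers correlated with the signals.

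\paragraph{Approximate Message Passing}
State evolution for compressed sensing was proposed by \citet{donoho} and proved by
\citet{bayati}, using the conditioning method of \citet{bolthausen}.
\citet{javanmard} treated matrix-valued iterates. Recent approaches to related
limit theorems include the cavity method \citep{dandi} and Gaussian comparison
\citep{panahi}.

Several ingredients of our argument are borrowed. \citet{rossetti} express state
evolution as the existence of a coupling. The plan of making the comparison process
nearly solve the recursion, and then appealing to stability, is that of
\citet{reeves}, the closest earlier work. Generating a Gaussian matrix recursively,
one direction at a time, is the idea behind the simulation method of \citet{lu}.
\citet{chen} use it to analyze AMP with entrywise denoisers, and \citet{liwei} give
a related decomposition. Splitting off the signal directions is a familiar step for
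generalized linear models \citep{gerbelot}. Unrolled, our induction would give a
Gram--Schmidt construction like those in these works. What we add is an induction
hypothesis under which it never has to be unrolled.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
The $i$th row of a matrix $\bA$, viewed as a column vector, is $\bA_i$, and
$\bA^+$ is the pseudo-inverse. If $\bA$ has $N$ rows, we put
$|\bA|:=\|\bA\|_F/\sqrt N$. For random matrices with $n$ or $p$ rows and a fixed
number of columns, $\bA\approx\bA'$ means that $|\bA-\bA'|\to0$ in probability.
For scalars and matrices of fixed size we write $\bA\peq\bA'$ instead. The
relation $\approx$ is preserved under multiplication by a matrix whose operator
norm is $\OP(1)$, that is, bounded in probability. The rows of a Jacobian are
indexed by the outputs.

\paragraph{Model Assumptions}
Throughout, $n/p\to\delta\in(0,\infty)$ and $L$ is fixed. A \emph{Gaussian design}
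is an $n\times p$ matrix with i.i.d.\ $\N(0,1/n)$ entries, and the matrix $\bX$ of
covariates is one. The columns of $\bB\in\reals^{p\times L}$ are the signals, and
$\bPsi\in\{1,\dots,L\}^n$ records which signal generates each sample. We abbreviate
\eqref{eq:model} as $\by=q(\bX\bB,\bPsi,\beps)$. The quantities $\bB,\bPsi,\beps$
and the initializer $\bB^0$ are deterministic. If they are random and independent
of $\bX$, and the assumptions hold almost surely, one conditions on them and uses
dominated convergence.

\paragraph{Pseudo-Lipschitz Functions}
A family of maps $h$ between matrix spaces is \emph{uniformly pseudo-Lipschitz} if,
for some $C>0$ and $r\ge1$ common to the family,
\begin{equation}\label{eq:PL}
 |h(\bx)-h(\bx')|\le C\big(1+|\bx|^{r-1}+|\bx'|^{r-1}\big)\,|\bx-\bx'|
 \qquad\text{for all }\bx,\bx'.
\end{equation}
This property is preserved by averaging, and by shifting the argument by a
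deterministic $\bA$ with $|\bA|=O(1)$. If $\bY'\approx\bY$ and $|\bY|=\OP(1)$,
then $|h(\bY')-h(\bY)|\to0$ in probability.

\paragraph{Gaussian Facts}
A Gaussian design satisfies $\E\|\bX\|_{\op}\le1+\sqrt{p/n}$
\citep[Theorem~7.3.1]{vershynin}, so $\|\bX\|_{\op}=\OP(1)$. If
$\bgam\sim\N(\zero,\bI_d)$ and $\phi:\reals^d\to\reals$ is locally Lipschitz with a
gradient of polynomial growth, then
\begin{equation}\label{eq:gauss}
 \var\phi(\bgam)\le\E\|\nabla\phi(\bgam)\|_2^2,
 \qquad
 \E[\bgam\,\phi(\bgam)]=\E[\nabla\phi(\bgam)].
\end{equation}
These are the Poincar\'e inequality \citep[Theorem~3.20]{boucheron}, extended from
$C^1$ functions by mollification, and integration by parts \citep{stein}.

\section{AMP Algorithm and Main Results}\label{sec:main}

\paragraph{AMP Algorithm}
Let $f^t:\reals^{p\times L}\to\reals^{p\times L}$ and
$g^t:\reals^{n\times L}\times\reals^n\to\reals^{n\times L}$ be the denoisers, and put
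$\tilde g^t(\bu,\bz):=g^t(\bu,q(\bz,\bPsi,\beps))$. Write $\partial_jf^t_j$ for the
$L\times L$ Jacobian of row $j$ of $f^t$ in row $j$ of its argument. Likewise,
$\partial^u_i\tilde g^t_i$ and $\partial^z_i\tilde g^t_i$ are the Jacobians of row
$i$ of $\tilde g^t$ in $\bu_i$ and in $\bz_i$. With $\hat\bR^{-1}=\zero$, the
algorithm is
\begin{equation}\label{eq:amp}
\begin{aligned}
 \hat\bB^t&=f^t(\bB^t), &
 \bTh^t&=\bX\hat\bB^t-\hat\bR^{t-1}(\bF^t)^\top,\\
 \hat\bR^t&=\tilde g^t(\bTh^t,\bX\bB),\qquad &
 \bB^{t+1}&=\bX^\top\hat\bR^t-\hat\bB^t(\bC^t)^\top,
\end{aligned}
\end{equation}
for $t\ge0$, where $\bF^t=\frac1n\sum_{j=1}^p\partial_jf^t_j(\bB^t)$ and
$\bC^t=\frac1n\sum_{i=1}^n\partial^u_i\tilde g^t_i(\bTh^t,\bX\bB)$.

\paragraph{State Evolution}
Set $\bV_B^0:=\bB^0$ and, for $t\ge0$,
\begin{equation}\label{eq:V}
\begin{aligned}
 \bM^t&:=f^t(\bV_B^t), &
 \bV_\Theta^t&:=\bZ\brho^+\bnu_\Theta^t+\bG_\Theta^t\in\reals^{n\times L},\\
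 \bR^t&:=\tilde g^t(\bV_\Theta^t,\bZ),\qquad &
 \bV_B^{t+1}&:=\bB\bnu_B^{t+1}+\bG_B^{t+1}\in\reals^{p\times L}.
\end{aligned}
\end{equation}
Here $\bZ$, $(\bG_\Theta^t)_{t\ge0}$ and $(\bG_B^t)_{t\ge1}$ are three independent
centered Gaussian families, each i.i.d.\ across rows, with $\cov(\bZ_i)=\brho$,
$\cov((\bG_\Theta^s)_i,(\bG_\Theta^t)_i)=\bkap_\Theta^{s,t}$ and
$\cov((\bG_B^s)_j,(\bG_B^t)_j)=\bkap_B^{s,t}$. The parameters are
$\brho:=\lim\frac1n\bB^\top\bB$ and, recursively for $s,t\ge0$,
\begin{align}
 \bnu_\Theta^t&:=\lim\tfrac1n\E\big[\bB^\top\bM^t\big],\label{eq:nuT}\\
 \bkap_\Theta^{s,t}&:=\lim\tfrac1n\E\big[(\bM^s-\bB\brho^+\bnu_\Theta^s)^\top
                     (\bM^t-\bB\brho^+\bnu_\Theta^t)\big],\label{eq:kapT}\\
 \bnu_B^{t+1}&:=\lim\tfrac1n\textstyle\sum_{i=1}^n
        \E\big[\partial^z_i\tilde g^t_i(\bV_\Theta^t,\bZ)\big]^\top,\label{eq:nuB}\\
 \bkap_B^{s+1,t+1}&:=\lim\tfrac1n\E\big[(\bR^s)^\top\bR^t\big].\label{eq:kapB}
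\end{align}

\subsection{State Evolution Characterization of AMP Iterates}

The assumptions are those of \citet{arpino}.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item The sequences $|\bB^0|$, $\|\bB^\top\bB\|_F/p$ and $|\beps|$ have finite
limits.
\item For each $t$, the maps $f^t$, $\tilde g^t$, $\partial_jf^t_j$ and
$\partial^u_i\tilde g^t_i$ are pseudo-Lipschitz, uniformly in $n,i,j$.
\item The limit $\brho$ and the limits \eqref{eq:nuT}--\eqref{eq:kapB} are well
defined and finite.
\end{enumerate}
For \eqref{eq:nuB} to be defined, $\tilde g_i^t$ must be differentiable in $\bz_i$ at
$(\bV_\Theta^t,\bZ)$ almost surely. We need no continuity of this Jacobian. Its
existence is automatic when $\brho$ is invertible (see the footnote in
Appendix~\ref{app:thm}).

\begin{theorem}[{\citealp[Theorem~1]{arpino}}]\label{thm:SE}
Assume the model of Section~\ref{sec:prelim} and (A1)--(A3), and fix $t\ge0$. Let
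$\varphi_n:\reals^{n\times L(t+2)}\to\reals$ and
$\varphi_p:\reals^{p\times L(t+1)}\to\reals$ be uniformly pseudo-Lipschitz. They may
depend on $\bB,\bPsi,\beps$. Then
\begin{align}
 \varphi_n(\bTh^0,\dots,\bTh^t,\bX\bB)
   &\peq\E\,\varphi_n(\bV_\Theta^0,\dots,\bV_\Theta^t,\bZ),\label{eq:concl1}\\
 \varphi_p(\bB^1,\dots,\bB^{t+1})
   &\peq\E\,\varphi_p(\bV_B^1,\dots,\bV_B^{t+1}).\label{eq:concl2}
\end{align}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. It uses
Proposition~\ref{prop:design} below to find a Gaussian design for which the
variables \eqref{eq:V} satisfy \eqref{eq:amp} up to negligible errors. The AMP
iterates for that design then stay close to those variables.

\paragraph{Relation to the Original Statement}
Our formulation differs from the printed one in three respects.
\begin{enumerate}[leftmargin=*]
\item \citet{arpino} start from $\bnu_\Theta^0=\zero$ and
$\bkap_\Theta^{0,0}=\lim\frac1n(\hat\bB^0)^\top\hat\bB^0$. This is the case
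$\frac1n\bB^\top\hat\bB^0\to\zero$ of \eqref{eq:nuT}--\eqref{eq:kapT}, and their
statement tacitly requires that condition. Indeed, Chebyshev's inequality gives
$\frac1n(\bX\bB)^\top\bTh^0\peq\frac1n\bB^\top\hat\bB^0$, while \eqref{eq:concl1} with
$\bnu_\Theta^0=\zero$ makes the left side tend to zero. Formula \eqref{eq:kapT} also
spells out the covariances $\bkap_\Theta^{0,t}$, which are implicit there.
\item We use $\brho^+$ for $\brho^{-1}$, so $\bB$ may have zero or dependent columns.
\item Their symbol $\partial_{1i}$ refers to the first argument of $\tilde g^t$. That
argument is $\bz$ in their state evolution and $\bu$ in their (A2), in agreement with
their (B2). We use two symbols. The transpose in \eqref{eq:nuB} makes explicit the
layout required by the product $\bB\bnu_B^{t+1}$.
\end{enumerate}

\subsection{Constructing the Design from the State Evolution}

The next result involves no denoisers and no smoothness. Fix positive semidefinite
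matrices $\bK\in\reals^{a\times a}$ and $\bLam\in\reals^{b\times b}$. For each $n$,
consider a random element $S$, which we call side information, and random matrices
\[
 \bM\in\reals^{p\times a},\quad\bG\in\reals^{n\times a},\qquad
 \bR\in\reals^{n\times b},\quad\bH\in\reals^{p\times b}.
\]
The columns of $\bM$ and $\bR$ are the \emph{queries}: they are to be multiplied by
$\bX$ and $\bX^\top$, respectively. The \emph{partner} of a query is the column of
$\bG$, respectively $\bH$, with the same index. We assume the following.
\begin{enumerate}[label=\textbf{(C\arabic*)},leftmargin=*]
\item $S,\bG,\bH$ are independent. The rows of $\bG$ are i.i.d.\ $\N(\zero,\bK)$, and
the rows of $\bH$ are i.i.d.\ $\N(\zero,\bLam)$.
\item The $a+b$ queries can be ordered, in the same way for all $n$, so that each is
almost surely a measurable function of $S$ and the partners of earlier queries.
\item There are deterministic $\bJ_M\in\reals^{b\times a}$ and
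$\bJ_R\in\reals^{a\times b}$, which may vary with $n$ but are bounded, such that
\[
 \frac{\bM^\top\bM}{n}\peq\bK,\qquad
 \frac{\bR^\top\bR}{n}\peq\bLam,\qquad
 \frac{\bH^\top\bM}{n}\peq\bLam\bJ_M,\qquad
 \frac{\bG^\top\bR}{n}\peq\bK\bJ_R.
\]
\end{enumerate}

\begin{proposition}\label{prop:design}
Under (C1)--(C3), on an extension of the probability space there is a Gaussian
design $\bX$, independent of $S$, such that
\begin{equation}\label{eq:design}
 \bX\bM\approx\bG+\bR\bJ_M,\qquad\bX^\top\bR\approx\bH+\bM\bJ_R.
\end{equation}
\end{proposition}

We prove this in Appendix~\ref{app:prop}. The terms $\bR\bJ_M$ and $\bM\bJ_R$ will
supply the two memory terms in \eqref{eq:amp}, as well as the signal term
$\bB\bnu_B^{t+1}$ in \eqref{eq:V}.

\section{Discussion}

The argument splits state evolution into an algebraic part,
Proposition~\ref{prop:design}, and routine facts about functions of a Gaussian matrix
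with known covariance. The change points enter only through $\tilde g^t$, and the
signals are simply the first $L$ queries.

\paragraph{Weaker Conditions on the Jacobians}
About the Jacobians in (A2), the proof uses only that they are continuous and that
the two \emph{averages} defining $\bF^t$ and $\bC^t$ are uniformly pseudo-Lipschitz.
This matters for a fixed row-wise denoiser with a nonconstant Lipschitz Jacobian.
Its averaged Jacobian satisfies \eqref{eq:PL} by Cauchy--Schwarz, whereas a single
row's Jacobian needs a constant of order $\sqrt n$.

\paragraph{Finite Sample Guarantees}
Like the original theorem, our result is asymptotic and concerns a fixed number of
iterations. It does not recover the dimension-free error bounds that \citet{reeves}
obtains for Lipschitz denoisers and nonsingular covariances.

\appendix
\section{Proof of State Evolution}\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:design}}\label{app:prop}

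We use induction on $\rank\bK+\rank\bLam$. If this is zero, then $\bG$ and $\bH$
vanish, and (C3) gives $\bM\approx\zero$ and $\bR\approx\zero$. Any Gaussian design
independent of $S$ then satisfies \eqref{eq:design}, as $\|\bX\|_{\op}=\OP(1)$.

Otherwise, take the first query whose partner has positive variance. All earlier
partners vanish, so by (C2) this query is a function of $S$ alone. We may assume that
it is a column of $\bM$. The other case is identical after exchanging
$(\bM,\bG,\bK,\bJ_M)$ with $(\bR,\bH,\bLam,\bJ_R)$ and transposing $\bX$, keeping the
normalization $1/n$. Write the query as $\bM\be$, where $\be$ is a coordinate vector,
and then rescale $\be$ so that $\be^\top\bK\be=1$. Define
\[
 \bv:=\frac{\bM\be}{\|\bM\be\|_2},\qquad\bP:=\bI-\bv\bv^\top,\qquad
 \bxi:=\bG\be\sim\N(\zero,\bI),\qquad\bal:=\bK\be,
\]
with $\bv$ a fixed unit vector if $\bM\be=\zero$. We have
\begin{equation}\label{eq:three}
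 \frac{\bv^\top\bM}{\sqrt n}\peq\bal^\top,\qquad
 \frac{\bxi^\top\bR}{n}\peq\bal^\top\bJ_R,\qquad
 \frac{\bv^\top\bH}{\sqrt n}\peq\zero.
\end{equation}
The first two follow from (C3), which also gives $\|\bM\be\|_2^2/n\peq1$. The third
holds because $\bv$ is a unit vector independent of $\bH$, so that
$\bH^\top\bv\sim\N(\zero,\bLam)$.

\paragraph{Removing the query.}
Leave $\bR,\bH,\bLam,\bJ_M,\bJ_R$ unchanged, and set
\[
 S':=(S,\bxi),\qquad\bM':=\bP\bM,\qquad\bG':=\bG-\bxi\bal^\top,\qquad
 \bK':=\bK-\bal\bal^\top.
\]
The matrix $\bG'$ has i.i.d.\ $\N(\zero,\bK')$ rows. It is jointly Gaussian with
$\bxi$ and uncorrelated with it, hence independent of it. So the new system satisfies
(C1). It satisfies (C2) with the same order, since $\bP$ is a function of $S$, and each
column of $\bG$ is determined by $\bxi$ and the corresponding column of $\bG'$. In (C3)
the relation for $\bR^\top\bR$ is untouched, and \eqref{eq:three} gives the other three:
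\begin{align*}
 \tfrac1n\bM'^\top\bM'
   &=\tfrac1n\bM^\top\bM-\tfrac1n(\bM^\top\bv)(\bv^\top\bM)
     \peq\bK-\bal\bal^\top=\bK',\\
 \tfrac1n\bH^\top\bM'
   &=\tfrac1n\bH^\top\bM-\tfrac1n(\bH^\top\bv)(\bv^\top\bM)\peq\bLam\bJ_M,\\
 \tfrac1n\bG'^\top\bR
   &=\tfrac1n\bG^\top\bR-\tfrac1n\bal\,\bxi^\top\bR\peq\bK'\bJ_R.
\end{align*}
The kernel of $\bK'$ contains that of $\bK$. It also contains $\be$, although
$\bK\be\ne\zero$. Thus $\rank\bK'<\rank\bK$, and the induction hypothesis provides a
Gaussian design $\bX'$, independent of $(S,\bxi)$, with
\begin{equation}\label{eq:IH}
 \bX'\bP\bM\approx\bG'+\bR\bJ_M,\qquad\bX'^\top\bR\approx\bH+\bP\bM\bJ_R.
\end{equation}

\paragraph{Restoring the query.}
Let
\[
 \bX:=\bX'\bP+\frac{\bxi\bv^\top}{\sqrt n}.
\]
Given $S$, the vector $\bv$ is fixed, and the rows of $\bX$ are independent centered
Gaussian vectors with covariance $(\bP+\bv\bv^\top)/n=\bI/n$. So $\bX$ is a Gaussian
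design independent of $S$. By \eqref{eq:IH} and \eqref{eq:three},
\begin{align*}
 \bX\bM&=\bX'\bP\bM+\bxi\,\frac{\bv^\top\bM}{\sqrt n}
   \approx\bG'+\bR\bJ_M+\bxi\bal^\top=\bG+\bR\bJ_M,\\
 \bX^\top\bR&=\bP\bX'^\top\bR+\sqrt n\,\bv\,\frac{\bxi^\top\bR}{n}
   \approx\bP\bH+\big(\bP\bM+\sqrt n\,\bv\bal^\top\big)\bJ_R
   \approx\bH+\bM\bJ_R.
\end{align*}
The last step uses $\bP\bH\approx\bH$ and
$\sqrt n\,\bv\bal^\top\approx\bv\bv^\top\bM$, both from \eqref{eq:three}.\qed

\subsection{Functions of a Gaussian Matrix}

The following standard consequences of \eqref{eq:gauss} will verify (C3).

\begin{lemma}\label{lem:gauss}
Let $N\in\{n,p\}$, and let $\bY\in\reals^{N\times k}$ have i.i.d.\ $\N(\zero,\bSig)$
rows, where $\bSig$ is fixed and possibly singular.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\varphi:\reals^{N\times k}\to\reals$ is uniformly pseudo-Lipschitz and
$\bY'\approx\bY$, then $\varphi(\bY')\peq\E\varphi(\bY)$.
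\item Let $h:\reals^{N\times k}\to\reals^{N\times l}$ be uniformly pseudo-Lipschitz,
with $l$ fixed and $\E|h(\bY)|^2=O(1)$. Suppose that each row $h_i$ is almost surely
differentiable at $\bY$ in row $i$ of its argument. Then
$\bJ:=\frac1n\sum_{i=1}^N\E[\partial_ih_i(\bY)]^\top$ is bounded, and
\[
 \tfrac1nh(\bY)^\top h(\bY)\peq\tfrac1n\E\big[h(\bY)^\top h(\bY)\big],\qquad
 \tfrac1n\bY^\top h(\bY)\peq\bSig\bJ.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Represent $\bY$ as $\bGam\bSig^{1/2}$, where $\bGam$ has i.i.d.\ standard normal
entries. Every moment of $|\bY|$ is bounded in $n$.

(a) By \eqref{eq:PL}, $\varphi(\bY')\peq\varphi(\bY)$. Also by \eqref{eq:PL}, the
gradient of $\bGam\mapsto\varphi(\bGam\bSig^{1/2})$ has norm at most
$C\|\bSig\|_{\op}^{1/2}(1+2|\bY|^{r-1})/\sqrt N$. The Poincar\'e inequality gives
$\var\varphi(\bY)=O(1/N)$.

(b) Taking expectations in \eqref{eq:PL} with $\bx=\bY$ and $\bx'=\zero$ shows that
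$|h(\zero)|=O(1)$. Hence $|h(\bx)|\le C'(1+|\bx|^r)$ for a constant $C'$. If each of
$\phi,\psi$ is $h$ or the identity, then
\[
 \tfrac1N\big\|\phi(\bx)^\top\psi(\bx)-\phi(\bx')^\top\psi(\bx')\big\|_F
 \le|\phi(\bx)|\,|\psi(\bx)-\psi(\bx')|+|\phi(\bx)-\phi(\bx')|\,|\psi(\bx')|.
\]
So the entries of both normalized products in (b) are uniformly pseudo-Lipschitz in
$\bY$, and by (a) they concentrate at their means. Integration by parts in $\bGam_i$
and the chain rule give
\[
 \E\big[\bY_i\,h_i(\bY)^\top\big]=\bSig^{1/2}\,\E\big[\bGam_i\,h_i(\bY)^\top\big]
 =\bSig\,\E[\partial_ih_i(\bY)]^\top.
\]
Summing over $i$ yields $\frac1n\E[\bY^\top h(\bY)]=\bSig\bJ$. Finally, \eqref{eq:PL}
bounds each entry of $\partial_ih_i(\bY)$ by $C(1+2|\bY|^{r-1})$, so $\bJ$ is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:SE}}\label{app:thm}

The conclusions depend on $\bX$ only through its law, so we may use any Gaussian design.
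We obtain one from Proposition~\ref{prop:design}, applied with constant $S$ and
\begin{align*}
 \bM&:=[\bB,\bM^0,\dots,\bM^t], & \bG&:=[\bZ,\bV_\Theta^0,\dots,\bV_\Theta^t],\\
 \bR&:=[\bR^0,\dots,\bR^t], & \bH&:=[\bG_B^1,\dots,\bG_B^{t+1}].
\end{align*}
Let $\bK$ and $\bLam$ be the covariances of a row of $\bG$ and of $\bH$.

\paragraph{Step 1: Checking (C1)--(C3).}
Condition (C1) holds by definition. For (C2), order the blocks of queries as
$\bB,\bM^0,\bR^0,\bM^1,\bR^1,\dots,\bM^t,\bR^t$, with any order inside a block. The first
two blocks are deterministic. The block $\bR^s$ is a function of $\bZ$ and
$\bV_\Theta^s$, the partners of $\bB$ and $\bM^s$. The block $\bM^{s+1}$ is a function of
$\bG_B^{s+1}$, the partner of $\bR^s$.

The state evolution recursion implies
\begin{equation}\label{eq:gram}
 \tfrac1n\E[\bM^\top\bM]\to\bK,\qquad\tfrac1n\E[\bR^\top\bR]\to\bLam.
\end{equation}
The second limit is \eqref{eq:kapB}. For the first, we have
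$\frac1n\bB^\top\bB\to\brho=\cov(\bZ_i)$, and \eqref{eq:nuT}--\eqref{eq:kapT} give
\begin{align*}
 \tfrac1n\E[\bB^\top\bM^s]&\to\bnu_\Theta^s=\brho\brho^+\bnu_\Theta^s
    =\cov\big(\bZ_i,(\bV_\Theta^s)_i\big),\\
 \tfrac1n\E[(\bM^s)^\top\bM^{s'}]
   &\to\bkap_\Theta^{s,s'}+(\bnu_\Theta^s)^\top\brho^+\bnu_\Theta^{s'}
    =\cov\big((\bV_\Theta^s)_i,(\bV_\Theta^{s'})_i\big).
\end{align*}
The second line comes from expanding \eqref{eq:kapT}, and shows that
$\E|\bM^s|^2=O(1)$. The identity $\bnu_\Theta^s=\brho\brho^+\bnu_\Theta^s$ holds because
$\brho\bx=\zero$ implies $|\bB\bx|\to0$, and then $\bx^\top\bnu_\Theta^s=\zero$ by
Cauchy--Schwarz.

Now apply Lemma~\ref{lem:gauss}(b) to the maps $\bH\mapsto\bM$ and $\bG\mapsto\bR$. They
are uniformly pseudo-Lipschitz by (A1)--(A2), and \eqref{eq:gram} gives the moment bound.
The function $f_j^s$ is continuously differentiable in row $j$. The function
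$\tilde g_i^s$ has a continuous Jacobian in $\bu_i$, so it is jointly differentiable in
$(\bu_i,\bz_i)$ wherever it is differentiable in $\bz_i$. By (A3), this is almost surely
the case at $(\bV_\Theta^s,\bZ)$.\footnote{If $\brho$ is invertible, (A2) already implies
this. Put $k(\bw,\bz)=\tilde g_i^s(\bw+\bz\brho^{-1}\bnu_\Theta^s,\bz)$. Locally Lipschitz
functions are differentiable almost everywhere, and $\bZ$ has a density and is independent
of $\bG_\Theta^s$. So $k$ is almost surely differentiable in $\bz_i$ at
$(\bG_\Theta^s,\bZ)$. Its Jacobian in $\bw_i$ is continuous, so it is jointly
differentiable in $(\bw_i,\bz_i)$ there. Now undo the linear change of variables.}
The lemma and \eqref{eq:gram} give (C3), where $\bJ_M$ and $\bJ_R$ are the matrices $\bJ$
of the two maps.

\paragraph{Step 2: The state evolution variables nearly solve AMP.}
Define
\begin{gather*}
 \bar\bF^s:=\frac1n\sum_j\E\,\partial_jf_j^s(\bV_B^s),\\
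 \bar\bC^s:=\frac1n\sum_i\E\,\partial_i^u\tilde g_i^s(\bV_\Theta^s,\bZ),\qquad
 \bar\bD^s:=\frac1n\sum_i\E\,\partial_i^z\tilde g_i^s(\bV_\Theta^s,\bZ).
\end{gather*}
The matrix $\bJ_M$ has the block $(\bar\bF^s)^\top$ in position $(\bG_B^s,\bM^s)$, for
$1\le s\le t$. The matrix $\bJ_R$ has the blocks $(\bar\bD^s)^\top$ and
$(\bar\bC^s)^\top$ in positions $(\bZ,\bR^s)$ and $(\bV_\Theta^s,\bR^s)$, for
$0\le s\le t$. All other blocks vanish. Let $\bX$ be the design from
Proposition~\ref{prop:design}, and put $\bR^{-1}:=\zero$. Read block by block,
\eqref{eq:design} says that $\bX\bB\approx\bZ$ and, for $0\le s\le t$,
\begin{align}
 \bX\bM^s-\bR^{s-1}(\bar\bF^s)^\top&\approx\bV_\Theta^s,\label{eq:near1}\\
 \bX^\top\bR^s-\bM^s(\bar\bC^s)^\top
   &\approx\bG_B^{s+1}+\bB(\bar\bD^s)^\top\approx\bV_B^{s+1}.\label{eq:near2}
\end{align}
The last step uses $(\bar\bD^s)^\top\to\bnu_B^{s+1}$, which is \eqref{eq:nuB}.

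\paragraph{Step 3: AMP follows them.}
Run \eqref{eq:amp} with this $\bX$. Recall that $\|\bX\|_{\op}$, $|\bM|$, $|\bR|$,
$|\bG|$ and $|\bH|$ are $\OP(1)$, and that $\bar\bF^s$ and $\bar\bC^s$ are bounded.
Suppose that $\bB^s\approx\bV_B^s$ and $\hat\bR^{s-1}\approx\bR^{s-1}$ for some
$s\le t$. For $s=0$ these are equalities.

By (A2), $\hat\bB^s\approx\bM^s$. Also $\bF^s\peq\bar\bF^s$: this is an equality for
$s=0$, and otherwise follows from Lemma~\ref{lem:gauss}(a), applied entrywise after the
shift by $\bB\bnu_B^s$. Comparing \eqref{eq:amp} with \eqref{eq:near1} gives
$\bTh^s\approx\bV_\Theta^s$. Since $\bX\bB\approx\bZ$, the same reasoning gives
$\hat\bR^s\approx\bR^s$ and $\bC^s\peq\bar\bC^s$. Comparing \eqref{eq:amp} with
\eqref{eq:near2} gives $\bB^{s+1}\approx\bV_B^{s+1}$. By induction on $s$,
\[
 [\bTh^0,\dots,\bTh^t,\bX\bB]\approx[\bV_\Theta^0,\dots,\bV_\Theta^t,\bZ],\qquad
 [\bB^1,\dots,\bB^{t+1}]\approx[\bV_B^1,\dots,\bV_B^{t+1}].
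\]
Lemma~\ref{lem:gauss}(a) now yields \eqref{eq:concl1}. After the shift by
$[\bB\bnu_B^1,\dots,\bB\bnu_B^{t+1}]$, it also yields \eqref{eq:concl2}.\qed

{\small
\begin{thebibliography}{99}

\bibitem[Arpino et~al.(2025)]{arpino}
G.~Arpino, X.~Liu, J.~Gontarek, and R.~Venkataramanan.
Inferring change points in high-dimensional regression via approximate message passing.
\emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2404.07864.

\bibitem[Bayati and Montanari(2011)]{bayati}
M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Transactions on Information Theory}, 57(2), 2011.

\bibitem[Berthier et~al.(2020)]{berthier}
R.~Berthier, A.~Montanari, and P.-M.~Nguyen.
State evolution for approximate message passing with non-separable functions.
\emph{Information and Inference}, 9(1), 2020. arXiv:1708.03950.

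\bibitem[Bolthausen(2014)]{bolthausen}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the
Sherrington--Kirkpatrick model.
\emph{Communications in Mathematical Physics}, 325(1), 2014.

\bibitem[Boucheron et~al.(2013)]{boucheron}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2026)]{chen}
Y.~Chen, Y.~Shen, and X.~Xu.
Approximate message passing with random initialization for phase retrieval.
arXiv:2608.01654, 2026.

\bibitem[Dandi et~al.(2026)]{dandi}
Y.~Dandi, D.~Gamarnik, F.~Pernice, and L.~Zdeborov\'a.
Rigorous asymptotics for first-order algorithms through the dynamical cavity method.
arXiv:2603.14573, 2026.

\bibitem[Donoho et~al.(2009)]{donoho}
D.~L.~Donoho, A.~Maleki, and A.~Montanari.
Message-passing algorithms for compressed sensing.
\emph{Proceedings of the National Academy of Sciences}, 106(45), 2009.

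\bibitem[Gerbelot and Berthier(2023)]{gerbelot}
C.~Gerbelot and R.~Berthier.
Graph-based approximate message passing iterations.
\emph{Information and Inference}, 12(4), 2023. arXiv:2109.11905.

\bibitem[Javanmard and Montanari(2013)]{javanmard}
A.~Javanmard and A.~Montanari.
State evolution for general approximate message passing algorithms, with applications to
spatial coupling. \emph{Information and Inference}, 2(2), 2013.

\bibitem[Li and Wei(2022)]{liwei}
G.~Li and Y.~Wei.
A non-asymptotic framework for approximate message passing in spiked models.
arXiv:2208.03313, 2022.

\bibitem[Lu(2021)]{lu}
Y.~M.~Lu.
Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random
orthogonal ensembles.
\emph{IEEE Transactions on Information Theory}, 67(12), 2021. arXiv:2101.07464.

\bibitem[Panahi(2026)]{panahi}
A.~Panahi.
A Gaussian comparison theorem for training dynamics in machine learning.
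arXiv:2603.09310, 2026.

\bibitem[Reeves(2025)]{reeves}
G.~Reeves.
Dimension-free bounds for generalized first-order methods via Gaussian coupling.
arXiv:2508.10782, 2025.

\bibitem[Rossetti et~al.(2024)]{rossetti}
R.~Rossetti, B.~Nazer, and G.~Reeves.
Linear operator approximate message passing (OpAMP). arXiv:2405.08225, 2024.

\bibitem[Stein(1981)]{stein}
C.~M.~Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics}, 9(6), 1981.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
}
\end{document}
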